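\documentclass[aps,onecolumn,a4paper,11pt,tightenlines,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{From Estimation to Secrecy:\\
Private Rates of Classical--Quantum Wiretap Channels near Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a uniform bit is sent through a finite-dimensional wiretap
channel and that Bob's quantum Fisher information about it exceeds Eve's by
a relative margin $\delta$. We prove that the private capacity is at least
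$\exp[-O(\delta^{-5/2}\log(2/\delta))]$, where the constant depends only on
Bob's Fisher information and Eve's dimension. No advantage in Holevo
information is needed. The encoder is a random AND--OR tree with decoys at
every scale. Bob rejects the decoys after measuring his outputs one at a
time, whereas an uncertainty principle prevents any collective measurement
by Eve from rejecting them all. The hybrid binary channel, with a binary
symmetric channel to Bob and pure states to Eve, shows that an exponential
loss is unavoidable: its capacity is at most $\exp[-\Omega(\delta^{-1/2})]$.
Thus, at distance $\Delta\to0$ from the antidegradability threshold, the
private capacity of this channel is $\exp[-\Delta^{-\Theta(1)}]$. The same
holds for the one-way key rate of BB84 against independent and identical
Pauli attacks, just below the error rate $14.64\%$. The power of $\Delta$
is confined to $[1/2,5/2]$; its exact value is not determined.
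\end{abstract}

\maketitle

\section{Introduction}

In a classical--quantum (cq) wiretap channel, each symbol chosen by Alice
produces a quantum state for Bob and another for Eve. The private capacity
$C$ is the largest value per use of $I(V;B^n)-I(V;E^n)$, over all
blocklengths $n$ and all randomized encodings of a classical variable $V$
\cite{Devetak,CWY}. Long blocks can matter even for very small channels.
The standard example is the hybrid binary channel, in which Bob sees a
binary symmetric channel with crossover probability $p$ and Eve sees two
pure states of overlap $1-2p$. It describes one-way key distillation in
BB84. Its single-use private information vanishes near $p=0.1241$, noisy
repetition gives positive rates up to about $0.129$, and Eve can simulate
Bob from $p_*=(2-\sqrt2)/4\approx0.1464$ onward \cite{SRS,TBR}.

Hayashi and Salek \cite{HS} improved on repetition for this channel by
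optimizing correlated noise over three and four uses. Their rates near the
single-use threshold are of order $10^{-5}$, and they ask how correlated
noise behaves on longer blocks. Tikku, Berta and Renes had asked whether
the capacity stays positive up to $p_*$ \cite{TBR}. Related recent work
concerns positivity. Permutation-invariant codes raise the quantum-capacity
thresholds of Pauli channels \cite{AKL}, and a Gaussian limit shows that the
Pauli channel with independent bit and phase flips has positive quantum
capacity up to antidegradability \cite{Gauss}. In the other direction,
Hirche \cite{Hirche} proved that the private capacity vanishes if Eve
estimates every encoded bit, at every blocklength, with mean-square error
no larger than Bob's.

Our subject is the size of the capacity near a threshold. Let $F_B$ and
$F_E$ be the quantum Fisher informations of the two receivers about a
uniform input bit, and suppose that $\delta=1-F_E/F_B>0$. Our main result
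is that, for every finite-dimensional channel,
\begin{equation}
C\ \ge\ d^{-2}\exp\Bigl[-K\delta^{-5/2}\log\frac{2}{\delta F_B}\Bigr],
\label{eq:intro}
\end{equation}
where $d$ is Eve's dimension and $K$ is an absolute constant. The bound
applies even when Eve has more Holevo information than Bob for every
single-use encoding. We know of no earlier bound that is singly exponential
in a power of $1/\delta$ in this regime.

The proof has two parts. First, we hide an unbiased input block among
biased blocks, which we call masks. Their weights are just small enough for
Bob to reject them. A finite-range form of Hardy's uncertainty principle
\cite{Hardy} shows that Eve cannot reject them all if the biases span a
ratio $e^{K/\sqrt\delta}$. That several quantum alternatives can be harder
to reject together than separately is known from composite hypothesis
testing \cite{BBH,MSW}. The masks, however, outweigh the signal by a doubly
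exponential factor, so they cannot give \eqref{eq:intro} on their own.

The second part, which is the main new construction, removes one
exponential. Doubly exponentially many overlapping signals are placed in a
block of singly exponential length. The masks of all these signals are
assembled from a common supply of small decoys. The encoder combines
pulse-position modulation \cite{Verdu} with an AND--OR tree operated near
its unstable fixed point, in the manner of \cite{Valiant}.

For the hybrid channel we also prove a converse. With $\Delta=p_*-p$
sufficiently small and positive, the two bounds read
\begin{equation}
\exp\Bigl[-K\Delta^{-5/2}\log\frac1\Delta\Bigr]\ \le\ C\ \le\
\frac K\Delta\exp\Bigl[-\frac{\pi^2}{2^{13/4}\sqrt\Delta}\Bigr].
\label{eq:intro_line}
\end{equation}
By comparison, the bound obtained by letting Eve measure each system
\cite{Fuchs} is linear in $\Delta$. Our converse uses the replacement of
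one output at a time, as in \cite{HRF}, and Zhu and Wang's idea of
reproducing Bob's observables without bias on Eve's system \cite{ZW}. Here
the reproduction can increase the variance, and the task is to bound the
total effect of that increase.

Section~\ref{sec:setting} states the lower bound. Section~\ref{sec:mask}
treats the masks, and Section~\ref{sec:tree} constructs and analyzes the
encoder. The converse is in Section~\ref{sec:hybrid}, and the applications
to BB84 and phase-shift keying are in Section~\ref{sec:applications}.

\section{cq wiretap channels and the estimation gap}\label{sec:setting}

\subsection{Notation}

Hilbert spaces are finite-dimensional and logarithms are natural. The
letter $K$ denotes absolute constants, which may change from line to line.
We write $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, also when $\sigma$
is not normalized.

The input is $u\in\{+1,-1\}$ and the outputs are $W^B_u$ and $W^E_u$. Put
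\begin{equation}
C^{(n)}=\max_{P_{VU^n}}\bigl[I(V;B^n)-I(V;E^n)\bigr].
\end{equation}
The private capacity is $C=\sup_nC^{(n)}/n$ \cite{Devetak,CWY}.

For $x\in[-1,1]$, \emph{sending the bias $x$} means sending a fresh random
symbol of mean $x$. The receiver $R\in\{B,E\}$ then obtains
$\overline W^R+x\dot W^R$, where $\overline W^R=(W^R_++W^R_-)/2$ and
$\dot W^R=(W^R_+-W^R_-)/2$. We restrict each output space to the support of
$\overline W^R$. The symmetric logarithmic derivative $L_R$ and the quantum
Fisher information $F_R$ are defined by
\begin{equation}
L_R\overline W^R+\overline W^RL_R=2\dot W^R,\qquad
F_R=\Tr\overline W^RL_R^2.
\end{equation}
Measuring $L_R$ gives an outcome $y$, with eigenvalue $\lambda(y)$, whose
distribution under the bias $x$ is
\begin{equation}
p_x(y)=p_0(y)\bigl(1+x\lambda(y)\bigr),\qquad
\bbE_{p_0}\lambda=0,\quad\bbE_{p_0}\lambda^2=F_R.
\label{eq:score}
\end{equation}
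Since $p_{\pm1}\ge0$, we have $|\lambda|\le1$ and $F_R\le1$. The number
$1-F_R$ is the least mean-square error with which $R$ can estimate a
uniform input \cite[Proposition~2.1]{Hirche}.

\subsection{The lower bound}

\begin{theorem}[Private rate from an estimation gap]\label{thm:main}
Suppose that $F_B>F_E$. Let $\delta=1-F_E/F_B$ and let $d$ be the dimension
of Eve's system. Then $C^{(n)}\ge1$ for some
\begin{equation}
n\le d^2\exp\Bigl[K\delta^{-5/2}\log\frac2{\delta F_B}\Bigr].
\label{eq:n_bound}
\end{equation}
Consequently \eqref{eq:intro} holds. This rate is achievable even if Bob
measures $L_B$ separately on each output.
\end{theorem}

The theorem extends to larger alphabets and to quantum inputs by selecting
any two input states. Applied to tensor powers, it also shows that Hirche's
sufficient condition for zero private capacity is necessary.

\subsection{A variational formula}

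Both of our bounds use Kosaki's formula \cite{Kosaki}. For a positive
definite state $\rho$, a positive definite $\sigma$ and $t>0$, let
\begin{equation}
\Phi_t(\rho,\sigma)=\max_A\bigl\{2\Re\Tr\rho A-\Tr\rho A^\dagger A
-t\Tr\sigma AA^\dagger\bigr\},
\label{eq:Phi}
\end{equation}
where $A$ ranges over all operators. The maximizer solves
$A\rho+t\sigma A=\rho$. In terms of the spectral decompositions
$\rho=\sum_kr_kP_k$ and $\sigma=\sum_js_jS_j$, it is
\begin{equation}
A(t)=\sum_{j,k}\frac{S_jP_k}{1+ts_j/r_k},
\label{eq:optimizer}
\end{equation}
and $\Phi_t=\Tr\rho A(t)$. Integrating term by term gives
\begin{equation}
D(\rho\|\sigma)=\int_0^\infty
\Bigl[\Phi_t(\rho,\sigma)-\frac1{1+t}\Bigr]\frac{dt}t.
\label{eq:kosaki}
\end{equation}

\section{Masking an unbiased block}\label{sec:mask}

\subsection{A finite-range uncertainty principle}

Hardy's theorem forbids supercritical Gaussian decay along the whole real
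axis. The following lemma, proved by a Phragm\'en--Lindel\"of comparison,
needs the decay only on a finite range of scales.

\begin{lemma}\label{lem:hardy}
Let $0<\eps\le1/4$ and $r>0$. Suppose that $\psi$ is subharmonic on
$\mathbb C$, that $\psi(z)\le(\Re z)^2/2$ everywhere, and that
$\psi(x)\le-\eps x^2/2$ for real $x$ with
$re^{-\pi/\sqrt\eps}\le|x|\le re^{2\pi/\sqrt\eps}$. Then
$\psi(0)\le-\eps r^2/40$.
\end{lemma}

\begin{proof}
By scaling we take $r=1$. Put $r_-=e^{-\pi/\sqrt\eps}$ and
$r_+=e^{2\pi/\sqrt\eps}$. For $z=x+iy=|z|e^{i\vartheta}$ in the first
quadrant, define
\[
\kappa(z)=\sqrt\eps\tan\Bigl(\frac{\sqrt\eps}4\log z\Bigr),\qquad
\Psi(z)=\tfrac12\Im\bigl[z^2(\kappa-i\eps)\bigr]
=xy\Re\kappa+\tfrac12(x^2-y^2)(\Im\kappa-\eps).
\]
Write $\kappa_0=\kappa(|z|)$ and $\tau=\tanh(\sqrt\eps\,\vartheta/4)$, so
that $\tau\le\sqrt\eps\,\vartheta/4$ and $\tau^2\le0.04$. The addition
formula for the tangent gives
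\begin{equation}
\Re\kappa=\frac{\kappa_0(1-\tau^2)}{1+\kappa_0^2\tau^2/\eps},\qquad
0\le\Im\kappa\le\frac\vartheta4(\eps+\kappa_0^2)\le0.4(\eps+\kappa_0^2).
\label{eq:kappa}
\end{equation}
The function $\Psi$ is harmonic in
\[
\Omega=\{z:\ r_-<|z|<r_+,\ x>0,\ y>0,\ x>\kappa_0y\}.
\]
Here $\kappa_0$ increases from $-\sqrt\eps$ to $+\infty$ and vanishes at
$|z|=1$. Hence $\Omega$ narrows to the single point $r_+$ at its outer end.
We check that $\psi\le\Psi+r_-^2$ on each part of the boundary.

On the real axis, $\Psi=-\eps x^2/2\ge\psi$. Near the pole $r_+$, both
$\Re\kappa$ and $\Im\kappa$ are nonnegative and $x>y$, so
$\Psi\ge-\eps x^2/2$. Upper semicontinuity then gives
$\limsup(\psi-\Psi)\le0$ at that point.

On the imaginary axis, $\kappa_0^2\le\eps$, so
$\Psi=y^2(\eps-\Im\kappa)/2\ge0\ge\psi$. On the inner arc,
$|\kappa|=\sqrt\eps$, so $\Psi\ge-r_-^2/2$, while $\psi\le r_-^2/2$.

On the curve $x=\kappa_0y$ we have
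$\kappa_0\vartheta=\vartheta\cot\vartheta\le1$. Thus \eqref{eq:kappa} gives
$\Re\kappa\ge0.9\kappa_0$, and
\[
\Psi/y^2\ge0.9\kappa_0^2+\tfrac12(\kappa_0^2-1)(\Im\kappa-\eps).
\]
The last term is at least $-\kappa_0^2/8$ if $\kappa_0\ge1$, and at least
$-0.2\kappa_0^2$ if $\kappa_0\le1$. Therefore $\Psi\ge x^2/2\ge\psi$.

By the maximum principle, $\psi\le\Psi+r_-^2$ on the unit quarter circle.
There $\Psi=\frac12(\sqrt\eps\,\tau-\eps)\cos2\vartheta$, and integration by
parts shows that its mean is
\[
-\frac{\eps}{8\pi}\int_0^{\pi/2}(1-\tau^2)\sin2\vartheta\,d\vartheta
\le-0.038\,\eps.
\]
The hypotheses are invariant under reflection in either axis, so the same
estimate holds in all four quadrants. Since
$r_-^2\le24\eps^2/(2\pi)^4\le0.004\,\eps$, the submean inequality completes
the proof.
\end{proof}

\subsection{The masking bound}

Until the end of Section~\ref{sec:tree}, assume the hypothesis of
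Theorem~\ref{thm:main} and set
\begin{equation}
F=F_B,\quad\eps=\frac\delta8,\quad\gamma=\frac{(1-3\eps)F}2,\quad
\eta=\frac{\eps\sqrt F}4,\quad x_+=\frac\eta d,\quad
x_-=x_+e^{-3\pi/\sqrt\eps}.
\end{equation}
The biases of the masks form the finite set
\[
\calX=\{\pm x_+(1+\eta)^{-i}:\ i=0,1,\dots\}\cap\{|x|\ge x_-\}.
\]
Write $\rho=\overline W^E$, $\rho_x=\rho+x\dot W^E$ and $L=L_E$. The next
lemma lets us pass from this grid to a continuum.

\begin{lemma}\label{lem:holder}
Let $\omega,\omega'$ be states with
$-\theta\omega'\le\omega-\omega'\le\theta\omega'$, where $0<\theta\le1$.
For every $0\le M\le I$,
\[
\Tr M\omega^{\otimes N}\le
\bigl(\Tr M\omega'^{\otimes N}\bigr)^{1-\eps}e^{N\theta^2/(2\eps)}.
\]
\end{lemma}

\begin{proof}
The operators $\omega_\pm=\omega'\pm(\omega-\omega')/\theta$ are states.
For independent uniform signs $S_i$, let
$f=\Tr M\bigotimes_i\omega_{S_i}\in[0,1]$. Then
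$\Tr M\omega'^{\otimes N}=\bbE f$ and
$\Tr M\omega^{\otimes N}=\bbE[f\prod_i(1+\theta S_i)]$. Apply H\"older's
inequality, using $f^{1/(1-\eps)}\le f$ and
$\bbE(1+\theta S_i)^{1/\eps}\le\cosh(\theta/\eps)\le e^{\theta^2/(2\eps^2)}$.
\end{proof}

\begin{proposition}[Masking bound]\label{prop:mask}
Let $T=\eps FNx_-^2\ge160$ and
\begin{equation}
\sigma_N=\rho^{\otimes N}+\sum_{x\in\calX}e^{\gamma Nx^2}\rho_x^{\otimes N}.
\label{eq:sigmaN}
\end{equation}
Then $\Gamma:=-D(\rho^{\otimes N}\|\sigma_N)\ge T/4-1$.
\end{proposition}

\begin{proof}
Suppose that $2\Gamma+2<T/2$. We first construct a test that rejects all
the masks. Since $\sigma_N\ge\rho^{\otimes N}$, the decreasing function
$\Phi_t=\Phi_t(\rho^{\otimes N},\sigma_N)$ is at most $1/(1+t)$, and
$\Gamma\ge0$. Put $t_0=e^{-2\Gamma-2}$. If $\Phi_{t_0}\le1/2$, then
\eqref{eq:kosaki} would give
\[
\Gamma\ge\int_{t_0}^1\Bigl(\frac1{1+t}-\frac12\Bigr)\frac{dt}t
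\ge\Gamma+1-\log2,
\]
which is impossible. Hence some $A$ satisfies
\[
\Tr\rho^{\otimes N}(I-A)^\dagger(I-A)+t_0\Tr\sigma_NAA^\dagger<\tfrac12.
\]
Let $M=A(I+A^\dagger A)^{-1}A^\dagger$, so that $0\le M\le I$ and
$M\le AA^\dagger$. The Cauchy--Schwarz inequality gives
\begin{equation}
\Tr M\rho^{\otimes N}\ge
\frac{|\Tr\rho^{\otimes N}A|^2}{1+\Tr\rho^{\otimes N}A^\dagger A}
\ge\frac{(1-2^{-1/2})^2}{1+(1+2^{-1/2})^2}>\frac1{50}.
\label{eq:accept}
\end{equation}
Moreover $\Tr M\sigma_N\le1/t_0\le e^{T/2}$, and therefore
\begin{equation}
\Tr M\rho_x^{\otimes N}\le e^{-(1-4\eps)FNx^2/2}\qquad(x\in\calX).
\label{eq:reject}
\end{equation}

For complex $z$, put $\Theta(z)=(I+zL/2)\rho(I+\bar zL/2)$ and
\[
\psi(z)=\frac1{FN}\log\Tr M\Theta(z)^{\otimes N}+\frac{F_E}{4F}\Re z^2.
\]
The trace is a sum of squared moduli of polynomials in $z$, so $\psi$ is
subharmonic. Since $\Tr\Theta(z)=1+F_E|z|^2/4$, we have
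$\psi(z)\le(\Re z)^2/2$.

Now let $x$ be real with $x_-\le|x|\le x_+$. Then
$\Theta(x)=\rho_x+x^2L\rho L/4$. In an eigenbasis of $\rho$, with
eigenvalues $r_j$, the entries of $\rho^{-1/2}L\rho^{1/2}$ are those of the
contraction $\rho^{-1/2}\dot W^E\rho^{-1/2}$ multiplied by
$2r_k/(r_j+r_k)$. Its Hilbert--Schmidt norm is thus at most $2\sqrt d$, and
$L\rho L\le4d\rho$. The state $\omega=\Theta(x)/\Tr\Theta(x)$ consequently
obeys $\pm(\omega-\rho_x)\le dx^2\rho$.

Choose $x'\in\calX$ with $1\le x'/x\le1+\eta$. Using $\pm\dot W^E\le\rho$
and $\rho\le2\rho_{x'}$, we obtain
\[
\pm(\omega-\rho_{x'})\le2(dx_++\eta)|x|\,\rho_{x'}
=\eps\sqrt F\,|x|\,\rho_{x'}.
\]
Lemma~\ref{lem:holder} and \eqref{eq:reject} give
$\Tr M\omega^{\otimes N}\le e^{-(1-6\eps)FNx^2/2}$. As $F_E=(1-8\eps)F$,
\[
\psi(x)\le(1-8\eps)\frac{x^2}2-(1-6\eps)\frac{x^2}2\le-\frac{\eps x^2}2.
\]
Lemma~\ref{lem:hardy}, with $r=x_-e^{\pi/\sqrt\eps}$, now yields
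$\Tr M\rho^{\otimes N}\le e^{-T/40}\le e^{-4}$. This contradicts
\eqref{eq:accept}.
\end{proof}

\begin{remark}
Normalizing the weights in \eqref{eq:sigmaN} gives an encoder with
exchangeable inputs. But $T\ge160$ forces
$\gamma Nx_+^2\ge e^{6\pi/\sqrt\eps}$, so this encoder sends the unbiased
block with probability at most $\exp(-e^{6\pi/\sqrt\eps})$. The next
construction sends an unbiased block with probability $1/2$.
\end{remark}

\section{The tree encoder}\label{sec:tree}

\subsection{Parameters}

Let $m$ be the least integer, and $k=2^\ell$ the least power of two, such
that
\begin{equation}
\Lambda:=Fmx_+^2\ge\frac4{\eps^2}\log\frac{32}\eta,\qquad
k\ge\frac8\eps\,e^{6\pi/\sqrt\eps}.
\label{eq:parameters}
\end{equation}
Put $Q=\lceil e^\Lambda\rceil$ and $N=mk$. These choices give
\begin{equation}
e^{-\eps^2\Lambda/4}\le\frac\eta{32},\qquad
ke^{-\eps\Lambda/2}\le\eps,\qquad T\ge8\Lambda\ge160.
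\label{eq:three}
\end{equation}
For the second inequality, note that
$\eps\Lambda/2\ge2\eps^{-1}\log(128/\eps)$. When $\eps\le1/8$, each of
$6\pi/\sqrt\eps$ and $\log(16/\eps^2)$ is at most half of this quantity.

We partition the biases into the levels
\[
\calX_j=\{x\in\calX:\ \Lambda/2<Fm2^jx^2\le\Lambda\},\qquad0\le j\le\ell,
\]
some of which are empty. Each has at most $2/\eta$ elements. For
$x\in\calX_j$ put
\begin{equation}
w_x=\frac2Q\,e^{\gamma m2^jx^2}.
\end{equation}
Then $w_x\le2e^{-\Lambda/2}$, and $\sum_{x\in\calX_j}w_x\le1/2$ by
\eqref{eq:three}.

\subsection{The encoder}

A \emph{slot} of level $0$ consists of $m$ channel uses. A slot of level
$j\ge1$ consists of $Q$ \emph{bins}, each of which is an ordered pair of
slots of level $j-1$. The whole block is one slot of level $\ell$, the
root, and its length is
\begin{equation}
n=m(2Q)^\ell.
\label{eq:length}
\end{equation}
Alice fills the block from the root downward, with independent random
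choices. Each slot is either \emph{called} with some bias or not called.
\begin{enumerate}
\item A slot called with bias $x$ becomes active with bias $x$.
\item A slot of level $j$ that is not called becomes active with bias
$x\in\calX_j$ with probability $w_x$. Such a slot is a \emph{decoy}. With
the remaining probability it stays idle.
\item An active slot of positive level picks one bin uniformly and calls
both slots of that bin with its own bias. No other slots are called.
\item An active slot of level $0$ sends its bias in each of its $m$ uses.
An idle one sends the bias $2x_+$.
\end{enumerate}

A \emph{selection} in a slot consists of one bin together with a selection
in each of its two slots. At level $0$ there is only one selection. The
root has $Q^{k-1}$ selections, and each singles out an ordered list of $N$
channel uses.

With probability $1/2$ Alice calls the root with bias $0$. Her choices of
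bins then form a uniform selection $\xi$, and she sets $V=\xi$. Otherwise
she does not call the root and sets $V=\bot$. This defines $P_{VU^n}$.

The idea is that a bin imitates the signal only if both of its slots do.
An imitation probability $f$ at one level therefore becomes about $Qf^2$ at
the next. The decoy weights keep Bob below the unstable fixed point
$f=1/Q$.

\subsection{Reliability}

\begin{lemma}\label{lem:bob}
Let $Y^n$ be the outcomes of measuring $L_B$ on each output. Then
$H(V|Y^n)\le\log2+1/2$.
\end{lemma}

\begin{proof}
Write $Y_\xi$ for the outcomes on the uses singled out by $\xi$. For a slot
of level $j$ and a word $y$ of length $m2^j$, define
\[
Z_j^x(y)=\sum_\xi\frac{\Pr[Y_\xi=y\mid\text{active with bias }x]}{p_0(y)},
\qquad
Z_j(y)=Q\sum_\xi\frac{\Pr[Y_\xi=y\mid\text{not called}]}{p_0(y)}.
\]
The sums run over all selections in that slot, and $p_0$ also denotes
products of the distribution in \eqref{eq:score}.

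Condition on $V\ne\bot$ and put $Z=Z_\ell^0$. Then $Y_V$ has distribution
$p_0$, and $Z\ge1$. Given $Y^n$, consider the distribution on selections
proportional to $1/Z(Y_\xi)$. Gibbs' inequality and Jensen's inequality
give
\begin{equation}
H(V|Y^n,V\ne\bot)\le\bbE\log Z(Y_V)+\log\bbE\sum_\xi\frac1{Z(Y_\xi)}
\le\frac1\eps\log\bbE_{p_0}Z^\eps,
\label{eq:gibbs}
\end{equation}
because $\bbE\sum_\xi1/Z(Y_\xi)=\sum_yp_0(y)=1$.

We estimate the fractional moments $\mu_j(x)=\bbE_{p_0}(Z_j^x)^\eps$ and
$\nu_j=\bbE_{p_0}Z_j^\eps$. Split $y$ into its halves $y',y''$. An active
slot has one called bin and $Q-1$ other bins, while an idle slot has $Q$
bins that are not called. Hence, for $j\ge1$,
\begin{align*}
Z_j^x(y)&\le Z_{j-1}^x(y')Z_{j-1}^x(y'')+Q^{-1}Z_{j-1}(y')Z_{j-1}(y''),\\
Z_j(y)&\le Z_{j-1}(y')Z_{j-1}(y'')+\sum_{x\in\calX_j}Qw_xZ_j^x(y).
\end{align*}
The halves are independent under $p_0$, and $t\mapsto t^\eps$ is
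subadditive. Therefore
\begin{equation}
\mu_j(x)\le\mu_{j-1}(x)^2+Q^{-\eps}\nu_{j-1}^2,\qquad
\nu_j\le\nu_{j-1}^2+\sum_{x\in\calX_j}(Qw_x)^\eps\mu_j(x).
\label{eq:recursion}
\end{equation}
The second inequality also holds for $j=0$, with $Q^\eps\mu_0(2x_+)$ in
place of $\nu_{j-1}^2$.

Put $e_j(x)=\exp[-\eps(1-2\eps)Fm2^jx^2/2]$. Taylor's theorem gives
$(1+t)^\eps\le1+\eps t-\eps(1-2\eps)t^2/2$ for $|t|\le\eps/2$. Since
$Z_0^x(y)=\prod_i(1+x\lambda(y_i))$, it follows that $\mu_0(x)\le e_0(x)$
for $|x|\le2x_+$. With $\theta=e^{-\eps\Lambda/2}$, we claim that
\begin{equation}
\mu_j(x)\le(1+\theta)^{2^j-1}e_j(x)\quad\text{whenever }Fm2^jx^2\le\Lambda,
\qquad\nu_j\le\tfrac12.
\label{eq:claim}
\end{equation}

The first bound holds at $j=0$. If both bounds hold at level $j-1$, the
first follows at level $j$ from \eqref{eq:recursion}, because
$e_{j-1}(x)^2=e_j(x)$ and $Q^{-\eps}\le\theta^2\le\theta e_j(x)$ for the
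stated $x$. Next, $(1+\theta)^k\le e^\eps\le2$ by \eqref{eq:three}. The
first bound at level $j$ therefore implies
\[
\sum_{x\in\calX_j}(Qw_x)^\eps\mu_j(x)
\le4\sum_{x\in\calX_j}e^{-\eps^2Fm2^jx^2/2}
\le\frac8\eta\,e^{-\eps^2\Lambda/4}\le\frac14.
\]
The other term in the bound on $\nu_j$ is also at most $1/4$. For $j\ge1$
this is the induction hypothesis, and for $j=0$ we have
$Q^\eps e_0(2x_+)\le2\theta\le1/4$. This proves \eqref{eq:claim}.

In particular $\mu_\ell(0)\le e^\eps$, so \eqref{eq:gibbs} is at most $1$.
Specifying whether $V=\bot$ costs at most $\log2$, and the lemma follows.
\end{proof}

\subsection{Secrecy}

\begin{lemma}\label{lem:eve}
The encoder satisfies $H(V|E^n)\ge\Lambda/2-1$.
\end{lemma}

\begin{proof}
Fix a selection $\xi$ in the root. Given $V=\xi$, Eve's state is
$\rho^{\otimes N}\otimes R_\xi$. Here $R_\xi$ is the state of the unselected
bins along $\xi$, whose slots are not called.

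Now condition on $V=\bot$. Fix $x\in\calX_j$, and let $q=k/2^j$ be the
number of slots of level $j$ on $\xi$. Consider the event that
\begin{itemize}
\item the $q-1$ slots on $\xi$ above level $j$ are idle;
\item the $q$ slots on $\xi$ at level $j$ are decoys with bias $x$;
\item the $k-q$ slots on $\xi$ at levels $1,\dots,j$ pick the bins
prescribed by $\xi$.
\end{itemize}
Its probability is at least
\begin{equation}
2^{-q}\,w_x^q\,Q^{-(k-q)}=Q^{-k}e^{\gamma Nx^2}.
\label{eq:sharing}
\end{equation}
The event depends only on choices made at slots on $\xi$, and on this
event the unselected bins along $\xi$ are again not called. Eve's
conditional state is thus $\rho_x^{\otimes N}\otimes R_\xi$, with the same
$R_\xi$ as before. The events for different $x\in\calX$ are disjoint.

Let $\omega_v$ be Eve's state given $V=v$, multiplied by $\Pr[V=v]$, and let
$\bar\omega=\sum_v\omega_v$. We have shown that, for each $\xi$,
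\[
\omega_\xi=\tfrac12Q^{1-k}\rho^{\otimes N}\otimes R_\xi,\qquad
\bar\omega\ge\omega_\xi+\omega_\bot\ge\tfrac12Q^{-k}\sigma_N\otimes R_\xi.
\]
All these operators are positive definite. Apply operator monotonicity of
the logarithm to each term of
\[
H(V|E^n)=\sum_v\Tr\omega_v(\log\bar\omega-\log\omega_v).
\]
The term $v=\bot$ is nonnegative, and each of the other $Q^{k-1}$ terms is
at least $\frac12Q^{1-k}(\Gamma-\log Q)$. Proposition~\ref{prop:mask} and
\eqref{eq:three} give $\Gamma\ge2\Lambda-1$, while $\log Q\le\Lambda+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By data processing and Lemmas~\ref{lem:bob} and~\ref{lem:eve},
\[
C^{(n)}\ge I(V;Y^n)-I(V;E^n)\ge\Lambda/2-3\ge1.
\]
From \eqref{eq:parameters} we have $\ell\le K\delta^{-1/2}$,
$\Lambda\le K\delta^{-2}\log(2/(\delta F))$ and
$m=16d^2\Lambda/(\eps F)^2$. Substitution in \eqref{eq:length} gives
\eqref{eq:n_bound}. The coding theorem, applied with $Y^n$ as Bob's output,
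gives the final assertion.
\end{proof}

\section{The hybrid binary channel}\label{sec:hybrid}

\subsection{The two-sided estimate}

In this section $X,Y,Z$ are the Pauli matrices. The hybrid channel is
\begin{equation}
W^B_u=\tfrac12(I+u\beta Z),\qquad W^E_u=\tfrac12(I+ubX+aZ),\qquad
0<a<1,\quad b=\sqrt{1-a^2}.
\label{eq:hybrid}
\end{equation}
In the notation of \cite{HS}, $\beta=1-2q$ and $a=|1-2q'|$. Here
$L_B=\beta Z$ and $L_E=bX$, so $F_B=\beta^2$ and $F_E=b^2$. If
$0\le\beta\le b$, Eve simulates Bob by measuring $X$ and adding noise, and
$C=0$. If $\beta>b$, Theorem~\ref{thm:main} applies with
$\delta=1-b^2/\beta^2$.

\begin{theorem}[Converse near threshold]\label{thm:converse}
For the channel \eqref{eq:hybrid}, suppose that $b<\beta<1$ and
$\zeta:=\delta/a^2\le1/4$. With $l=\log\frac{1+\beta}{1-\beta}$,
\begin{equation}
C\le\frac{K(1+l^2)}\zeta\exp\Bigl[-\frac{\pi^2}{2\sqrt\zeta}\Bigr].
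\label{eq:converse}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:order}
For fixed $a\in(0,1)$,
\[
\frac12\le\liminf_{\beta\downarrow b}\frac{\log\log(1/C)}{\log(1/\delta)}
\le\limsup_{\beta\downarrow b}\frac{\log\log(1/C)}{\log(1/\delta)}
\le\frac52.
\]
On the line $\beta=a=1-2p$, the bounds \eqref{eq:intro_line} hold for all
sufficiently small $\Delta=p_*-p>0$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:converse}. On the line,
$\zeta=(2a^2-1)/a^4=16\sqrt2\,\Delta+O(\Delta^2)$.
\end{proof}

In particular, the power $5/2$ in Theorem~\ref{thm:main} cannot be replaced
by any power below $1/2$.

\subsection{A weighted inequality on a strip}

Call a function \emph{admissible} if it is holomorphic for $|\Im v|<\pi$
and decays exponentially as $|\Re v|\to\infty$, uniformly on closed
substrips. Such a function can concentrate near a real point only if it is
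much larger near the edges of the strip.

\begin{lemma}\label{lem:strip}
Let $0<\zeta\le1/4$ and $\theta=\pi-\sqrt\zeta$. For admissible $f$,
\[
\int(1+e^v)\Bigl(\zeta-\tanh^2\frac v2\Bigr)|f(v)|^2dv
\le\frac K{\sqrt\zeta}\,e^{-\pi^2/(2\sqrt\zeta)}
\sum_\pm\int|f(v\pm i\theta)|^2dv,
\]
where the integrals are over the real line.
\end{lemma}

\begin{proof}
Let $g(v)=(1+e^{-v})^{-1/2}f(v)$, with unitary Fourier transform $\hat g$,
and let $\alpha=2\sqrt{\zeta/(1-\zeta)}<\pi/2$. The left-hand side equals
\[
4\int\Bigl(\zeta-(1-\zeta)\sinh^2\frac v2\Bigr)|g|^2dv
\le(1-\zeta)\int\bigl(\alpha^2|\hat g|^2-|\hat g'|^2\bigr)ds.
\]
Put $S=\pi/(2\alpha)-1$. Let $\chi(s)=\alpha\tan\alpha s$ for $|s|\le S$,
and extend $\chi$ continuously by constants. Expanding
$\int|\hat g'+\chi\hat g|^2\ge0$ gives
$\int|\hat g'|^2\ge\int(\chi'-\chi^2)|\hat g|^2$. Since
$\chi'-\chi^2=\alpha^2$ on $(-S,S)$,
\[
\int\bigl(\alpha^2|\hat g|^2-|\hat g'|^2\bigr)ds
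\le\frac{\alpha^2}{\sin^2\alpha}\int_{|s|>S}|\hat g|^2ds
\le3e^{-2\theta S}\sum_\pm\int|g(v\pm i\theta)|^2dv.
\]
The last step is Plancherel's theorem on the shifted lines. On those lines
$|1+e^{-v}|\ge\sin\sqrt\zeta$. Finally,
$2\theta S\ge\pi^2/(2\sqrt\zeta)-K$.
\end{proof}

\subsection{Proof of the converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By continuity we may assume that every $P_{U^n|V=v}$ has full support. With
$R_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$,
\[
I(V;B^n)-I(V;E^n)=\sum_{i=1}^n\bigl[I(V;R_iB_i)-I(V;R_iE_i)\bigr].
\]
Each summand is an average of differences
\[
\mathcal D=D(\rho_{RB}\|\sigma_{RB})-D(\rho_{RE}\|\sigma_{RE}).
\]
Here $\rho_{RB}=\sum_u\rho_u\otimes W^B_u$ and
$\rho_{RE}=\sum_u\rho_u\otimes W^E_u$ are states with positive definite
$\rho_\pm$, and the same holds for $\sigma$. It suffices to bound
$\mathcal D$ by the right-hand side of \eqref{eq:converse}.

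Bob's optimizer \eqref{eq:optimizer} has the form
$A(t)=A_0(t)\otimes I+h(t)\otimes Z$. Put $c=\beta/b$, and use for Eve the
trial operator
\[
\widetilde A=A_0\otimes I+c\,h\otimes X+iG\otimes Y.
\]
In the state $W^E_u$, the means of $cX$, $Y$ and $Z$ are $u\beta$, $0$ and
$a$. Thus the linear term of \eqref{eq:Phi}, and all quadratic terms
involving $A_0$, agree for the two receivers.

Let $r_k$ and $s_j$ be the eigenvalues of the marginals $\rho_R$ and
$\sigma_R$. Write $h_{jk}$ and $G_{jk}$ for matrix elements with an
eigenvector of $\sigma_R$ on the left and one of $\rho_R$ on the right.
Using $XY=iZ$ in the remaining terms, we find that
$\Phi_t(\rho_{RB},\sigma_{RB})-\Phi_t(\rho_{RE},\sigma_{RE})$ is at most
\[
\sum_{j,k}\Bigl\{(r_k+ts_j)\bigl[(c^2-1)|h_{jk}|^2+|G_{jk}|^2\bigr]
-2ca(r_k-ts_j)\Re(\bar h_{jk}G_{jk})\Bigr\}.
\]
Choose $G_{jk}=ca\,h_{jk}(r_k-ts_j)/(r_k+ts_j)$, and note that
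$c^2-1=c^2a^2\zeta$. Integrate by \eqref{eq:kosaki}, substituting
$t=e^vr_k/s_j$ in each term:
\[
\mathcal D\le c^2a^2\sum_{j,k}r_k\int(1+e^v)
\Bigl(\zeta-\tanh^2\frac v2\Bigr)\bigl|h_{jk}(e^vr_k/s_j)\bigr|^2dv.
\]
By \eqref{eq:optimizer}, the entries of $A(e^v)-I/(1+e^v)$ are admissible,
and hence so are those of $h(e^v)$. Since $c^2a^2\le4/3$,
Lemma~\ref{lem:strip} gives
\begin{equation}
\mathcal D\le\frac K{\sqrt\zeta}\,e^{-\pi^2/(2\sqrt\zeta)}
\sum_\pm\int\Tr\rho_R\,h(e^{v\pm i\theta})^\dagger h(e^{v\pm i\theta})\,dv.
\label{eq:lines}
\end{equation}

It remains to bound these integrals independently of $R$. For real $v_0$,
\[
\int e^{-isv}\Bigl[\frac1{1+e^{v+v_0}}-\frac1{1+e^v}\Bigr]dv
=\frac{i\pi(e^{isv_0}-1)}{\sinh\pi s}.
\]
Let $\rho_{(\pm)}$ and $\sigma_{(\pm)}$ be the two diagonal blocks of
$\rho_{RB}$ and $\sigma_{RB}$. Then \eqref{eq:optimizer} yields
\[
\int e^{-isv}h(e^v)\,dv=\frac{i\pi}{\sinh\pi s}\cdot
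\frac{\sigma_{(+)}^{is}\rho_{(+)}^{-is}-\sigma_{(-)}^{is}\rho_{(-)}^{-is}}2.
\]
We have $e^{-l}\rho_{(-)}\le\rho_{(+)}\le e^l\rho_{(-)}$, so
$\|\log\rho_{(+)}-\log\rho_{(-)}\|\le l$, and likewise for $\sigma$. The
last fraction therefore has operator norm at most $\min(1,l|s|)$. By
Plancherel's theorem, each integral in \eqref{eq:lines} is at most
\[
\frac\pi2\int e^{2\theta|s|}\,\frac{\min(1,l^2s^2)}{\sinh^2\pi s}\,ds
\le K\bigl(l^2+\zeta^{-1/2}\bigr).
\]
This proves \eqref{eq:converse}.
\end{proof}

\section{From the hybrid channel to BB84 and BPSK}\label{sec:applications}

\subsection{One-way key distillation}

Consider the sifted bits of BB84, with classical postprocessing and public
messages from Alice to Bob only. Suppose that the same Pauli channel, with
bit and phase error rates both equal to $p$, acts independently on every
signal, and that Eve holds its environment. The key rate that can be
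guaranteed against all such attacks equals the capacity $C$ of
\eqref{eq:hybrid} at $\beta=a=1-2p$. We recall the standard argument.

Let $\pi_{ij}$ be the probability of bit error $i$ and phase error $j$.
Given Alice's bit $u$, Eve's state is obtained by dephasing the register
$i$ of $\sum_{i,j}\sqrt{\pi_{ij}}\,u^j|i,j\rangle$. These two vectors have
overlap $1-2p$, so Eve's state is a degraded version of $W^E_u$. If Alice
announces the product of her raw bit and a desired input, covariance turns
the source into a use of the hybrid channel. Hence the rate $C$ is
achievable.

When the two errors are independent, Eve has $W^E_u$ itself. The one-way
key rate is then the regularized maximum of $I(V;B^n|J)-I(V;E^n|J)$, with
$V$ and $J$ generated from Alice's bits \cite{DW}. For each value of $J$
this difference is at most $nC$. Thus \eqref{eq:intro_line} also bounds the
key rate from both sides.

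\subsection{Phase-shift keying with a fixed receiver}

In binary phase-shift keying (BPSK), let Bob and Eve receive coherent
states with mean photon numbers $N_B$ and $N_E>0$. If Bob applies the
Helstrom measurement to each pulse, the channel is \eqref{eq:hybrid} with
$\beta^2=1-e^{-4N_B}$ and $a=e^{-2N_E}$ \cite{HS}. Fix $N_E$ and let
$\Delta=N_B-N_E\downarrow0$. Corollary~\ref{cor:order} gives
$C=\exp[-\Delta^{-\Theta(1)}]$. If Bob may instead measure collectively, a
uniform input already achieves the difference of the two Holevo
informations, which is of order $\Delta$. No preprocessing at the sender
recovers even a power-law rate for the Helstrom receiver.

\section{Conclusion}

A relative advantage $\delta$ in estimating one bit guarantees a private
rate that is singly exponential in a power of $1/\delta$. The hybrid
channel shows that this form cannot be improved in general. Its private
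capacity vanishes at the antidegradability threshold faster than every
power of the distance, but not doubly exponentially.

We have not determined the power in the exponent. The value $5/2$ comes
from a tree of depth $O(\delta^{-1/2})$ in which each level costs
$O(\delta^{-2}\log(1/\delta))$ in the logarithm of the rate. The converse
allows arbitrary side information $R$, so an improvement may have to use
the fact that $R$ consists of other channel outputs. The constants in the
construction are far too large for practical key distribution. Whether a
coherent version of the tree gives a comparable bound for quantum capacity
is also open.

\end{document}
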